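\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cov}{\operatorname{Cov}}

\begin{document}

\title[Order-2 equations for adaptive SGD]{Order-2 equations for adaptive SGD:\\ a proof by comparison of three moments}
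\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Callisti, Romito and Triggiano state that, in two scaling regimes, RMSprop and Adam are approximated to weak order 2 by stochastic differential equations driven by two independent Brownian motions. We give a short, self-contained proof in the ballistic regime, after correcting one sign. It consists of a Gronwall estimate for the moments of degree at most three, and uses no regularity of the transition semigroup. In the batch-equivalent regime we show that the statement is false: if the gradient noise does not vanish at the initial point, no diffusion with regular coefficients has order 2.
\end{abstract}
\maketitle

\section{Introduction}

RMSprop \cite{TH} and Adam \cite{KB} are variants of stochastic gradient descent (SGD) that rescale each coordinate of the update by a running average of squared gradients. For a small time step $\tau$ they can be studied through the \emph{stochastic modified equations} of Li, Tai and E \cite{LTE17,LTE19}. These are stochastic differential equations (SDEs) that reproduce the expectations of smooth observables up to an error $\tau^\alpha$, where $\alpha$ is called the order. Equations of order 1 for the two algorithms were obtained in \cite{MLPA}.

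The main theorem of Callisti, Romito and Triggiano \cite[Theorem 4.2, detailed in Theorem 5.8]{CRT} provides equations of order 2, in which a second Brownian motion accounts for the fluctuations of the squared noise. It concerns two scalings of the hyper-parameters, called \emph{ballistic} and \emph{batch-equivalent}. Its proof compares one step of the algorithm with an It\^o--Taylor expansion of the SDE, and then propagates the error along the transition semigroup. This requires the higher derivatives of the stochastic flow with respect to the initial condition, and bounds on their moments.

In the ballistic regime a more direct argument is available. The algorithm and the SDE both stay within distance of order $\sqrt\tau$ of one deterministic orbit. Hence, up to an error $\tau^2$, every smooth observable can be replaced by a cubic polynomial. The moments of degree at most three therefore obey a closed recursion, up to a negligible error, and the recursion is the same for the two processes. The only tools are Taylor's formula and the inequalities of Burkholder and Gronwall.

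\subsection{Related work}

The passage from one-step errors to a global weak error through the semigroup is due to Milstein \cite{Mil}, and is the method of \cite{LTE17,LTE19,MLPA,CRT}. Order-2 estimates for SGD based on the backward Kolmogorov equation are given in \cite{FGLLL,BDE}. In particular \cite{FGLLL} exploits the fact that the expansion in $\tau$ involves only local information. Perko \cite[Chapter 3]{Per} proves an order-2 theorem for general time-inhomogeneous one-step methods. The form \eqref{eq:modified} of the effective equation is the one found in \cite{LTE17,Per}, and we claim no novelty for it. None of these approximation theorems is used below.

Expanding moments around a deterministic orbit is the idea behind van Kampen's system-size expansion. Grima, Thomas and Straube \cite{GTS} use that expansion to compare a jump process with its diffusion approximation, and Gast, Latella and Massink \cite{GLM} use a discrete-time analogue to refine mean field limits. Our Theorem~\ref{t:comparison} turns this idea into a comparison principle in which no coefficient of the expansion has to be computed.

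On the negative side, it is known that the Euler scheme for an SDE need not have a modified equation of weak order 2, see Shardlow \cite{Sha} and Zygalakis \cite{Zyg}. Our obstruction is of the same nature, but it is present even for additive Gaussian noise.

\subsection{Limitations}

The theorem of \cite{CRT} cannot be proved exactly as printed. We depart from it in three places, and justify each departure by a counterexample.
\begin{itemize}
\item The two batch-equivalent statements are false (Section~\ref{s:toy} and Theorem~\ref{t:no}).
\item One noise term in the ballistic equation for Adam has the wrong sign (Section~\ref{a:toy}).
\item The covariance $M$ of the squared noise is assumed here to have two derivatives. Theorem 4.2 of \cite{CRT} asks for $M^{1/2}$ to be sufficiently regular, and its proof uses four derivatives \cite[Lemma 5.10]{CRT}. The detailed statement lists only Lipschitz continuity of $M^{1/2}$, which is not enough (Proposition~\ref{p:lipschitz}).
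\end{itemize}
Three conventions left implicit in \cite{CRT} are spelled out in Remark~\ref{r:conventions}. The order-1 results of \cite{MLPA,CRT} are not affected by our counterexamples.

\subsection{Contributions}
The paper has two results:
\begin{enumerate}
\item an elementary proof of the order-2 approximation of RMSprop and Adam in the ballistic regime, for all $C^4$ observables of polynomial growth (Theorem~\ref{t:main}, proved in Section~\ref{a:main});
\item a proof that the batch-equivalent statements cannot be repaired by another regular choice of drift and diffusion (Theorem~\ref{t:no}).
\end{enumerate}

\subsection{A toy model}\label{s:toy}

Take one parameter and two data points, with losses $\theta$ and $-\theta$. The mean gradient vanishes and the noise is a sequence of independent signs $\xi_k$. Run RMSprop with unit constants from $\theta_0=0$, with second momentum $u_0=1$. Since $\xi_k^2=1$, the second momentum never moves, the preconditioner is a constant $p>0$, and
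\[
  \theta_n=-ph\sum_{k<n}\xi_k,\qquad
  h=\begin{cases}\tau&\text{(ballistic)},\\ \sqrt\tau&\text{(batch-equivalent)}.\end{cases}
\]
All the hypotheses of \cite{CRT} hold. In either regime the equation proposed there reduces to a multiple $\Theta$ of Brownian motion, with the same variance as $\theta_n$ at time $t=n\tau$. As $\E(\sum_{k<n}\xi_k)^4=3n^2-2n$,
\[
  \E\Theta_t^4-\E\theta_n^4=2np^4h^4=
  \begin{cases}2p^4t\,\tau^3&\text{(ballistic)},\\ 2p^4t\,\tau&\text{(batch-equivalent)}.\end{cases}
\]
In the first case fourth moments are too small to matter. In the second they give an error of exact order $\tau$, which already contradicts the claimed order 2.

\section{Preliminaries}

Fix $T>0$ and let $N=\lfloor T/\tau\rfloor$. Constants never depend on $\tau$, on the step $k\le N$ or on the time $t\le T$, and all bounds on functions are uniform in these parameters. We denote by $\Gc^r$ the class of $C^r$ functions whose derivatives of orders $0,\dots,r$ grow at most polynomially. For functions of $(t,y)$ this includes time derivatives. For random variables,
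\[
  X=O(\tau^a)\quad\text{means}\quad \|X\|_q:=\|X\|_{L^q}\le C_q\tau^a\ \text{ for every }q<\infty.
\]
Such bounds multiply, by H\"older's inequality, and are preserved by conditional expectations. If $X=O(1)$ and $\psi\in\Gc^0$, then $\psi(X)=O(1)$. We write $\odot$ for the component-wise product, $v^{\otimes2}=vv^T$ and $A:B=\sum_{ij}A_{ij}B_{ij}$. Scalar functions act on vectors component-wise.

Let $f:\R^d\to\R$ be the loss and let $\sigma,\epsilon,\lambda_1,\lambda_2>0$. After the rescaling of \cite[Section 5.2]{CRT}, the stochastic gradient is
\[
  g_k=\nabla f(\theta_k)+\frac{\sigma}{\sqrt\nu}\,\xi_k,\qquad
  \nu=\begin{cases}1&\text{(ballistic, learning rate $\tau$)},\\
  \tau&\text{(batch-equivalent, learning rate $\sqrt\tau$)}.\end{cases}
\]
The noise $\xi_k$ is $\Fc_{k+1}$-measurable for a filtration $(\Fc_k)$. With $\E_k=\E[\,\cdot\mid\Fc_k]$,
\[
  \E_k\xi_k=0,\qquad \E_k\xi_k^{\otimes2}=\Sigma(\theta_k),\qquad
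  \E_k\bigl(\xi_k^{\odot2}-\Sigma_d(\theta_k)\bigr)^{\otimes2}=M(\theta_k),
\]
where $\Sigma_d$ is the vector of diagonal entries of $\Sigma$.

As in \cite{CRT}, the square root is regularised by a smooth function $\phi\ge c_1>0$ such that $\phi(x)=x$ for $x\ge c_2$. We take $\phi\in\Gc^4$ with $x\phi'(x)$ bounded on $(-\infty,0]$, for instance $\phi$ constant near $-\infty$. Set
\begin{gather*}
  P(u)=\frac1{\sqrt{\phi(u)}+\epsilon},\qquad
  \rho(a,b,u)=\frac{\sqrt b}{a\bigl(\sqrt{\phi(u)}+\epsilon\sqrt b\bigr)},\\
  \bar R_k(u)=\rho\bigl(1-(1-\lambda_1\tau)^{k+1},\,1-(1-\lambda_2\tau)^k,\,u\bigr).
\end{gather*}

\begin{definition}[RMSprop]
The state is $y_k=(\theta_k,u_k)$ and, for $k\ge k_0:=0$,
\[
  \theta_{k+1}=\theta_k-\tau P(u_k)\odot g_k,\qquad
  u_{k+1}=u_k+\lambda_2\tau(\nu g_k^{\odot2}-u_k).
\]
\end{definition}

\begin{definition}[Adam]
Fix $t_0\in(0,T)$. The state is $y_k=(\theta_k,m_k,u_k)$ and, for $k\ge k_0:=\lfloor t_0/\tau\rfloor$,
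\begin{gather*}
  \theta_{k+1}=\theta_k-\tau\bar R_k(u_k)\odot m_{k+1},\qquad
  m_{k+1}=m_k+\lambda_1\tau(g_k-m_k),\\
  u_{k+1}=u_k+\lambda_2\tau(\nu g_k^{\odot2}-u_k).
\end{gather*}
\end{definition}

In both cases $y_{k_0}=y_*$ is a given point. We take $\tau\le1\wedge T$ and $\lambda_i\tau\le\frac12$, and also $\tau\le t_0$ for Adam. If $u_*$ has positive entries, then $u_k\ge e^{-2\lambda_2T}u_*$, so for small $c_2$ the regularisation does not alter the iterates.

\begin{assumption}[Low skewness and bounded moments]\label{h:noise}
There are $K\in\Gc^0$ and constants $C_q$ such that, for all indices $i,j,l$ and all $q\ge1$,
\[
  |\E_k[\xi_{k,i}\xi_{k,j}\xi_{k,l}]|\le K(\theta_k)\tau,\qquad
  \E_k|\xi_k|^q\le C_q(1+|\theta_k|)^q.
\]
\end{assumption}

\begin{assumption}[Regularity]\label{h:reg}
We have $\nabla f,\Sigma\in\Gc^4$ and $M\in\Gc^2$. The functions $\nabla f$, $\nabla^2f$, $\Sigma$, $\nabla\Sigma$ are bounded, and $\Sigma^{1/2}$, $M^{1/2}$ are Lipschitz.
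\end{assumption}

\begin{remark}\label{r:conventions}
The noise variable of \cite{CRT} is $z_k=\sqrt\tau\xi_k$, so our skewness bound is the case $p=\frac52$ of theirs, the weakest used in their Theorem 5.8. We have fixed three conventions. First, the moment bound is placed on the normalised noise $\xi_k$, as in \cite{MLPA}. For a fixed batch size the law of $\xi_k$ given $\theta_k$ does not depend on $\tau$, and this is equivalent to the bound on $z_k$. Second, the behaviour of $\phi$ at $-\infty$ is not specified in \cite{CRT}; our choice gives the linear growth of the coefficients that is required there. Third, the SDE for Adam will be started at the grid point $k_0\tau$, so that the two dynamics have the same clock.
\end{remark}

\section{The effective equation: a heuristic derivation}

This section is motivation only. In the ballistic regime a step of either algorithm is $\tau F+\tau\zeta$, where $F$ is a vector field and $\zeta$ is centred, with covariance close to some $SS^T$. Over a time $\tau$, the term $\sqrt\tau S\,dZ$, with $Z$ a Brownian motion, has the same covariance as $\tau\zeta$. Over the same time $F$ changes at the rate
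\[
  \dot F:=\partial_tF+(F\cdot\nabla)F,
\]
so its average exceeds its initial value by about $\frac\tau2\dot F$. Subtracting this excess gives
\begin{equation}\label{eq:modified}
  dY_t=\bigl(F-\tfrac\tau2\dot F\bigr)(t,Y_t)\,dt+\sqrt\tau\,S(Y_t)\,dZ_t .
\end{equation}
Third moments of a step have size $\tau^3$ and add up to $\tau^2$, so nothing else needs to be matched.

In the batch-equivalent regime a step has size $\sqrt\tau\,\xi$ in $\theta$ or $m$, and $\tau\xi^{\odot2}$ in $u$. Some of its cumulants of orders three and four then have size $\tau^2$, and add up to $\tau$. The drift and the diffusion matrix are already determined by the first two moments, and cannot compensate for them.

\section{Effective equations in the two regimes}

Let $J=(\nabla f)^{\odot2}+\sigma^2\Sigma_d$, with Jacobian matrix $\nabla J$, and let $W,B$ be independent $d$-dimensional Brownian motions. The ballistic equation for RMSprop is
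\begin{equation}\label{eq:rms}
\left\{
\begin{aligned}
  d\theta&=-P\odot\nabla f\,dt
    -\tfrac\tau2\Bigl(P\odot\nabla^2f\,(P\odot\nabla f)-\lambda_2P'\odot(J-u)\odot\nabla f\Bigr)dt\\
    &\quad-\sqrt\tau\,\sigma\diag(P)\Sigma^{1/2}dW,\\
  du&=\lambda_2(J-u)\,dt+\tfrac{\lambda_2\tau}2\Bigl(\lambda_2(J-u)+\nabla J\,(P\odot\nabla f)\Bigr)dt\\
    &\quad+\sqrt\tau\,\lambda_2\Bigl(2\sigma\diag(\nabla f)\Sigma^{1/2}dW+\sigma^2M^{1/2}dB\Bigr).
\end{aligned}\right.
\end{equation}
For Adam, let $\mu_i=\sum_{j=1}^5\lambda_i^j\tau^{j-1}/j$ and
\[
  R(t,u)=\rho\bigl(1-e^{-\mu_1(t+\tau)},\,1-e^{-\mu_2t},\,u\bigr),
\]
which is the function $\Gamma_tQ_t(u)$ of \cite{CRT}. With $R'$ its component-wise derivative in $u$, the equation is
\begin{equation}\label{eq:adam}
\left\{
\begin{aligned}
  d\theta&=-R\odot m\,dt\\
    &\quad+\tfrac\tau2\Bigl(\lambda_1R\odot(m-\nabla f)+\partial_tR\odot m+\lambda_2R'\odot(J-u)\odot m\Bigr)dt,\\
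  dm&=\lambda_1(\nabla f-m)\,dt
    +\tfrac{\lambda_1\tau}2\Bigl(\lambda_1(\nabla f-m)+\nabla^2f\,(R\odot m)\Bigr)dt\\
    &\quad+\sqrt\tau\,\lambda_1\sigma\Sigma^{1/2}dW,\\
  du&=\lambda_2(J-u)\,dt+\tfrac{\lambda_2\tau}2\Bigl(\lambda_2(J-u)+\nabla J\,(R\odot m)\Bigr)dt\\
    &\quad+\sqrt\tau\,\lambda_2\Bigl(2\sigma\diag(\nabla f)\Sigma^{1/2}dW+\sigma^2M^{1/2}dB\Bigr).
\end{aligned}\right.
\end{equation}

\begin{remark}
Let $\lambda_1=\lambda_2=1$. Since $P'=-P^2\phi'/(2\sqrt\phi)$, equation \eqref{eq:rms} is the one in \cite[Section 5.4]{CRT} with $W$ renamed $-W$. Equation \eqref{eq:adam} differs from the one given there only in the sign of the $dW$ term of $du$. The sign above agrees with the covariance of the increments of $m$ and $u$ computed in the proof in \cite{CRT}.
\end{remark}

\begin{theorem}[Ballistic regime]\label{t:main}
Let $\nu=1$ and let Assumptions~\ref{h:noise} and~\ref{h:reg} hold. Let $(y_k)$ be RMSprop, respectively Adam, and let $Y$ solve \eqref{eq:rms}, respectively \eqref{eq:adam}, with $Y_{k_0\tau}=y_*$. For every $C^4$ function $\psi$ of polynomial growth there is $C$, independent of $\tau$, such that
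\[
  \max_{k_0\le k\le N}\bigl|\E\psi(y_k)-\E\psi(Y_{k\tau})\bigr|\le C\tau^2.
\]
\end{theorem}

No growth condition is placed on the derivatives of $\psi$, so all the test functions of \cite{CRT} are covered. The matrices $\Sigma$ and $M$ may be singular.

\begin{theorem}[Batch-equivalent regime]\label{t:no}
Let $\nu=\tau$, let Assumptions~\ref{h:noise} and~\ref{h:reg} hold, and suppose $\Sigma(\theta_*)\ne0$. Let $(y_k)$ be RMSprop or Adam. There is a polynomial $\psi$ of degree four, independent of $\tau$, with the following property. Let $Z$ be a Brownian motion of any dimension and let
\[
  dY_t=b(t,Y_t)\,dt+S(t,Y_t)\,dZ_t,\qquad Y_{k_0\tau}=y_*,
\]
where $b,S$ may depend on $\tau$, but have linear growth and satisfy $b,SS^T\in\Gc^2$ uniformly in $\tau$. Then
\[
  \lim_{\tau\to0}\ \tau^{-2}\max_{k_0\le k\le N}\bigl|\E\psi(y_k)-\E\psi(Y_{k\tau})\bigr|=\infty .
\]
\end{theorem}

\begin{remark}
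The gap in \cite{CRT} is the following. To give order 2 in the batch-equivalent regime, the approximation theorem used there needs the moments of one step to match up to degree five \cite[Assumption 5.14]{CRT}. The proof compares only degrees one and two.
\end{remark}

\section{Appendix}

\subsection{Toy models for Adam}\label{a:toy}

Let $d=1$ and $\sigma=\lambda_1=\lambda_2=1$.

In the batch-equivalent regime take $f=0$ and standard Gaussian noise, so that $m_{k+1}=(1-\tau)m_k+\sqrt\tau\xi_k$ and $u_{k+1}=(1-\tau)u_k+\tau\xi_k^2$. After $n=t/\tau$ steps,
\[
  \cov(m^2,u)=2\tau^2\sum_{j<n}(1-\tau)^{3j}=\tfrac23(1-e^{-3t})\tau+O(\tau^2).
\]
In the equation proposed in \cite{CRT}, $m$ and $u$ solve uncoupled linear equations driven by $W$ and $B$ respectively, so they are independent. One of the observables $m^2$, $u$, $m^2u$ therefore has an error of at least $c\tau$ at a fixed time.

In the ballistic regime take $f(\theta)=\theta$, let $\xi_k$ be independent signs, and let $u_*=2m_*$. Then $g_k^2=2g_k$, so $D=u-2m$ vanishes along the algorithm. It also vanishes along \eqref{eq:adam}. With the sign printed in \cite{CRT} one finds instead $dD=-(1+\frac\tau2)D\,dt-4\sqrt\tau\,dW$, and $\E D^2$ has exact order $\tau$.

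\subsection{Setting of the proofs}

We use the following classical facts \cite{Bur,KS}. For $q\ge2$, martingale differences $d_k$ and progressively measurable integrands $H$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:burk}
  \Bigl\|\sum_kd_k\Bigr\|_q^2\le C_q\sum_k\|d_k\|_q^2,\qquad
  \Bigl\|\int H_s\,dZ_s\Bigr\|_q^2\le C_q\int\|H_s\|_q^2\,ds .
\end{equation}
If the coefficients of an SDE have linear growth, every solution satisfies $\sup_{t\le T}\|Y_t\|_q\le C$, where $C$ depends only on $q$, $T$, the initial point and the growth constant. If they are also locally Lipschitz, the solution exists and is unique.

\begin{definition}
Let $F(t,y)$ be a vector field and $A(y)$ a matrix field. A sequence $(y_k)_{k_0\le k\le N}$, adapted to some filtration and with $y_{k_0}=y_*$, has \emph{type $(F,A)$} if
\[
  y_{k+1}=y_k+\tau F(k\tau,y_k)+\tau\zeta_k,
\]
where
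\begin{equation}\label{eq:type}
  \zeta_k=O(1),\qquad \E_k\zeta_k=O(\tau^2),\qquad \E_k\zeta_k^{\otimes2}=A(y_k)+O(\tau).
\end{equation}
\end{definition}

\subsection{Order 2 in the ballistic regime}\label{a:main}

We show that the sampled SDE and the algorithm have the same type. Theorem~\ref{t:comparison} below, whose proof uses only \eqref{eq:burk} and \eqref{eq:type}, says that two sequences of the same type agree to order 2.

\begin{lemma}\label{l:sde}
Let $F\in\Gc^2$ and $r\in\Gc^0$, let $b=F-\frac\tau2\dot F+\tau^2r$ have linear growth, and let $S$ be Lipschitz. If
\[
  dY_t=b(t,Y_t)\,dt+\sqrt\tau\,S(Y_t)\,dZ_t,\qquad Y_{k_0\tau}=y_*,
\]
then $(Y_{k\tau})_k$ has type $(F,SS^T)$.
\end{lemma}

\begin{proof}
Let $t=k\tau$ and $0\le s\le\tau$. Functions without arguments are evaluated at $(t,Y_t)$. By linear growth $Y=O(1)$, and then $Y_{t+s}-Y_t=O(\tau)$ by \eqref{eq:burk}. Hence $b(t+s,Y_{t+s})=F+O(\tau)$ and $S(Y_{t+s})=S+O(\tau)$. Inserting these in the equation and using \eqref{eq:burk} again,
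\begin{equation}\label{eq:freeze}
  Y_{t+s}-Y_t=sF+\sqrt\tau\,S\,(Z_{t+s}-Z_t)+O(\tau^2).
\end{equation}
For $s=\tau$ this reads $\zeta_k=\tau^{-1/2}S\,(Z_{t+\tau}-Z_t)+O(\tau)$, which gives the first and third conditions in \eqref{eq:type}.

By Taylor's formula and \eqref{eq:freeze}, $\E_kF(t+s,Y_{t+s})=F+s\dot F+O(\tau^2)$. Also $\dot F(t+s,Y_{t+s})=\dot F+O(\tau)$. Therefore
\[
  \E_k\zeta_k=\frac1\tau\int_0^\tau\bigl(\E_kb(t+s,Y_{t+s})-F\bigr)ds
  =\frac1\tau\int_0^\tau\bigl(s-\tfrac\tau2\bigr)\dot F\,ds+O(\tau^2)=O(\tau^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Bounds.} As $|P'|\le|\phi'|\phi^{-3/2}$, the scalar functions $P(x)$ and $(1+|x|)P'(x)$ are bounded, and $P\in\Gc^4$. For Adam, $k_0\tau\ge t_0/2$, so the first two arguments of $\rho$ stay in a fixed interval $[c,1]$ with $c>0$. Thus $R$ has the same properties as $P$, and $\partial_tR$ and $\bar R_k$ are bounded. Since $\mu_i=-\tau^{-1}\log(1-\lambda_i\tau)+O(\tau^5)$, we also have $\bar R_k(u)=R(k\tau,u)+O(\tau^5)$ uniformly in $u$.

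Let $w_k=\theta_k$ for RMSprop and $w_k=(\theta_k,m_k)$ for Adam. By Assumption~\ref{h:noise},
\[
  \|w_{k+1}\|_q\le\|w_k\|_q+C_q\tau(1+\|w_k\|_q).
\]
So $w_k$, $\xi_k$ and $g_k$ are $O(1)$. The same holds for $u_k$, because $u_{k+1}$ is a convex combination of $u_k$ and $g_k^{\odot2}$.

\emph{The type of the algorithm.} Put $\chi_k=(\xi_k,\ \xi_k^{\odot2}-\Sigma_d(\theta_k))$. Then $\chi_k=O(1)$, $\E_k\chi_k=0$ and
\begin{equation}\label{eq:chi}
  \E_k\chi_k^{\otimes2}=\diag(\Sigma,M)(\theta_k)+O(\tau),
\end{equation}
since the off-diagonal blocks consist of third moments of $\xi_k$. Both $g_k$ and its square are affine in $\chi_k$:
\[
  g_k=\nabla f+\sigma\xi_k,\qquad
  g_k^{\odot2}=J+2\sigma\nabla f\odot\xi_k+\sigma^2(\xi_k^{\odot2}-\Sigma_d).
\]
Hence a step of RMSprop is $\tau F+\tau\zeta_k$, with $\zeta_k=L(y_k)\chi_k$ and
\[
  F=\begin{pmatrix}-P\odot\nabla f\\ \lambda_2(J-u)\end{pmatrix},\qquad
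  L=\begin{pmatrix}-\sigma\diag(P)&0\\ 2\lambda_2\sigma\diag(\nabla f)&\lambda_2\sigma^2I\end{pmatrix}.
\]
For Adam take $F=F_0+\tau F_1$, where $F_1=(\lambda_1R\odot(m-\nabla f),0,0)$ and
\[
  F_0=\begin{pmatrix}-R\odot m\\ \lambda_1(\nabla f-m)\\ \lambda_2(J-u)\end{pmatrix},\qquad
  L=\begin{pmatrix}0&0\\ \lambda_1\sigma I&0\\ 2\lambda_2\sigma\diag(\nabla f)&\lambda_2\sigma^2I\end{pmatrix}.
\]
Then $\zeta_k=L(y_k)\chi_k-\tau(\lambda_1\sigma\bar R_k(u_k)\odot\xi_k,0,0)+O(\tau^5)$, and the middle term is $O(\tau)$ and conditionally centred. By \eqref{eq:chi}, both algorithms have type $(F,SS^T)$ with
\[
  S=L\,\diag(\Sigma^{1/2},M^{1/2}).
\]
By Assumption~\ref{h:reg}, $F\in\Gc^4$ has linear growth, $S$ is Lipschitz, and $SS^T=L\diag(\Sigma,M)L^T\in\Gc^2$.

\emph{The type of the SDE.} In \eqref{eq:rms} and \eqref{eq:adam} the noise is $\sqrt\tau S\,dZ$ with $Z=(W,B)$. By the chain rule, the drift of \eqref{eq:rms} is $F-\frac\tau2\dot F$, and that of \eqref{eq:adam} is $F-\frac\tau2(\partial_tF_0+(F_0\cdot\nabla)F_0)$. The latter equals $F-\frac\tau2\dot F+\tau^2r$ with $r\in\Gc^0$. Both drifts are locally Lipschitz. They have linear growth, by the bounds on $P,R$ and because $\nabla f,\nabla^2f,J,\nabla J$ are bounded. So $Y$ is well defined, and $(Y_{k\tau})$ has type $(F,SS^T)$ by Lemma~\ref{l:sde}. Theorem~\ref{t:comparison} completes the proof.
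\end{proof}

\subsubsection{A comparison theorem}

\begin{theorem}\label{t:comparison}
Let $F\in\Gc^4$ have linear growth and let $A\in\Gc^2$. If $(y_k)$ and $(y_k')$ both have type $(F,A)$, then for every $C^4$ function $\psi$ of polynomial growth,
\[
  \max_{k_0\le k\le N}|\E\psi(y_k)-\E\psi(y_k')|\le C\tau^2 .
\]
\end{theorem}

\begin{proof}
Write $F_k=F(k\tau,\cdot)$.

\emph{Step 1: concentration.} Let $x_{k_0}=y_*$ and $x_{k+1}=x_k+\tau F_k(x_k)$. This deterministic orbit is bounded. For all $y$ we have $|F_k(y)-F_k(x_k)|\le C|y-x_k|$, by smoothness if $|y-x_k|\le1$ and by linear growth otherwise. Now
\[
  y_n-x_n=\tau\sum_{k<n}\bigl(F_k(y_k)-F_k(x_k)\bigr)+\tau\sum_{k<n}(\zeta_k-\E_k\zeta_k)+\tau\sum_{k<n}\E_k\zeta_k .
\]
The second term is $O(\sqrt\tau)$ by \eqref{eq:burk}, and the third is $O(\tau^2)$. Gronwall's inequality for the $L^q$ norms gives $y_k-x_k=O(\sqrt\tau)$. Likewise $y_k'-x_k=O(\sqrt\tau)$.

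\emph{Step 2: three moments control every observable.} Let
\[
  \delta_k=\max\bigl\{|\E p(y_k)-\E p(y_k')|:\ p\text{ a monic monomial of degree at most }3\bigr\}.
\]
Let $r\in\{2,4\}$ and let $\psi$ be $C^r$ with polynomial growth. Its Taylor polynomial $\Pi$ of degree $r-1$ at $x_k$ has bounded coefficients, and for some $a$,
\[
  |\psi(y)-\Pi(y)|\le C|y-x_k|^r(1+|y|)^a .
\]
Again this holds by smoothness if $|y-x_k|\le1$ and by growth otherwise. By Step 1,
\begin{equation}\label{eq:closure}
  |\E\psi(y_k)-\E\psi(y_k')|\le C\bigl(\delta_k+\tau^{r/2}\bigr).
\end{equation}
The same bound holds if $\psi$ depends on $k$ and $\tau$ and belongs to $\Gc^r$ uniformly.

\emph{Step 3: the recursion.} Let $p$ be one of the monomials above. Since $y_{k+1}-y_k=O(\tau)$, expanding $p$ at $y_k$ and using \eqref{eq:type} gives
\[
  \E p(y_{k+1})=\E\Bigl[p+\tau\,F_k\cdot\nabla p+\tfrac{\tau^2}2\,(F_k^{\otimes2}+A):\nabla^2p\Bigr](y_k)+O(\tau^3),
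\]
and the same identity holds for $y'$. Subtract the two. Apply \eqref{eq:closure} with $r=4$ to $F_k\cdot\nabla p$, and with $r=2$ to $(F_k^{\otimes2}+A):\nabla^2p$. We obtain
\[
  \delta_{k+1}\le\delta_k+C\tau(\delta_k+\tau^2)+C\tau^2(\delta_k+\tau)+C\tau^3\le(1+C'\tau)\delta_k+C'\tau^3 .
\]
As $\delta_{k_0}=0$, it follows that $\delta_k\le C\tau^2$ for $k\le N$. The claim is now \eqref{eq:closure} with $r=4$.
\end{proof}

\subsection{Failure of order 2 in the batch-equivalent regime}

We exhibit an observable whose expectation after $n$ steps is, to leading order, proportional to $n^2$ for every diffusion, but has a term linear in $n$ for the algorithm.

\begin{proof}[Proof of Theorem~\ref{t:no}]
Count steps and time from $k_0$ and $k_0\tau$. Choose $i$ with $v:=\Sigma_{ii}(\theta_*)>0$, and define affine functions of the state by
\[
  U=\frac{u_i-u_{*,i}}{\lambda_2\sigma^2},\qquad
  X=-\frac{\theta_i-\theta_{*,i}}{\sigma P(u_{*,i})}\ \ \text{(RMSprop)},\qquad
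  X=\frac{m_i-m_{*,i}}{\lambda_1\sigma}\ \ \text{(Adam)}.
\]
The observable is $\psi=X^2(X^2-U)$.

\emph{The algorithm.} Here $n$ is fixed, and constants may depend on it. By induction, $\xi_k=O(1)$ and $y_k-y_*=O(\sqrt\tau)$ for $k\le n$. Put
\[
  s_n=\sum_{k<n}\xi_{k,i},\qquad D_n=s_n^2-\sum_{k<n}\xi_{k,i}^2,\qquad c=u_{*,i}/\sigma^2 .
\]
The update rules give $X(y_n)=\sqrt\tau s_n+O(\tau)$ and $U(y_n)=\tau(s_n^2-D_n-cn)+O(\tau^{3/2})$. Hence
\[
  \psi(y_n)=\tau^2s_n^2(D_n+cn)+O(\tau^{5/2}).
\]
With $\xi=\xi_{k,i}$ we have $D_{k+1}=D_k+2s_k\xi$, so that $\E D_k=0$ and
\[
  s_{k+1}^2D_{k+1}=s_k^2D_k+2s_k(s_k^2+D_k)\,\xi+(4s_k^2+D_k)\,\xi^2+2s_k\,\xi^3 .
\]
Moreover $\E_k\xi=0$, $\E_k\xi^2=v+O(\sqrt\tau)$ and $\E_k\xi^3=O(\tau)$. Thus $\E s_k^2=kv+O(\sqrt\tau)$, and summing over $k$ gives $\E s_n^2D_n=2n(n-1)v^2+O(\sqrt\tau)$. Therefore
\begin{equation}\label{eq:disc}
  \E\psi(y_n)=\tau^2\bigl((2v^2+cv)n^2-2v^2n\bigr)+O(\tau^{5/2}).
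\end{equation}

\emph{The diffusion.} Translate the coordinates so that $y_*=0$, and let $\Lc_t=b\cdot\nabla+\frac12SS^T:\nabla^2$. By \eqref{eq:burk}, $\|Y_t\|_q\le C_q\sqrt t$. The polynomial $\psi$ has only terms of degrees three and four. Expanding $b$ and $SS^T$ at $(0,0)$, we find a polynomial $Q$ of degree at most two, with bounded coefficients and $Q(0)=0$, such that
\[
  |\Lc_t\psi(y)-Q(y)|\le C(|y|^3+t|y|)(1+|y|)^a .
\]
By It\^o's formula, $\E Q(Y_s)=\int_0^s\E\Lc_rQ(Y_r)\,dr=s\,\Lc_0Q(0)+O(s^{3/2})$. A second application gives, uniformly in $\tau$,
\begin{equation}\label{eq:cont}
  \E\psi(Y_t)=\int_0^t\E\Lc_s\psi(Y_s)\,ds=\tfrac12t^2\,\Lc_0Q(0)+O(t^{5/2}).
\end{equation}

\emph{Conclusion.} Let $e_n=\E\psi(y_n)-\E\psi(Y_{n\tau})$. By \eqref{eq:disc} and \eqref{eq:cont}, the terms in $n^2$ cancel in
\[
  e_{2n}-4e_n=4v^2n\,\tau^2+O(\tau^{5/2}).
\]
So $\liminf_{\tau\to0}\tau^{-2}\max_k|e_k|\ge\frac45v^2n$, and $n$ is arbitrary.
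\end{proof}

\subsection{On the regularity of \texorpdfstring{$M$}{M}}

This last example plays no role in the proofs above. It uses online noise, which \cite[Section 5.2]{CRT} allows. For a finite dataset, $M$ is a polynomial in the individual gradients and is as smooth as they are.

\begin{proposition}\label{p:lipschitz}
Theorem~\ref{t:main} fails if the condition $M\in\Gc^2$ is removed, even when $\nabla f$ and $\Sigma^{1/2}$ are bounded together with all their derivatives.
\end{proposition}

\begin{proof}
Consider RMSprop with $d=3$, $T=\sigma=\lambda_2=1$, $\epsilon=\frac12$, and $\phi=\frac14$ on $(-\infty,1]$, so that $P=1$ there. Write $\theta=(s,x,w)$, and take $f=-s$, $\theta_*=0$, $u_*=(1,\frac12,1)$. Let $\tau_j=2^{-4^j}$ and $\ell_j=4^j\tau_j$. Define $h(x)=\operatorname{dist}(x,\ell_j\Z)$ on $[\ell_j,\ell_{j-1}]$ for $j\ge1$, and $h=0$ elsewhere. Since $\ell_{j-1}\in\ell_j\Z$, the function $h$ is $1$-Lipschitz, and $0\le h(x)\le1\wedge|x|$. Fix a smooth $\beta:\R\to[0,1]$, not identically zero and supported in $(\frac12,1)$.

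Given $\theta$, the noise has independent symmetric components, denoted by superscripts.
\begin{itemize}
\item $\xi^{(1)}=0$.
\item If $s\in(2^{-j-1},2^{-j}]$ with $j\ge1$, then $|\xi^{(2)}|=4^j$ with probability $p(s)^2$, where $p(s)=2^{-j^2}\beta(2^js)$. In all other cases $\xi^{(2)}=0$.
\item $|\xi^{(3)}|=\sqrt{2+h(x)}$ with probability $1/(2+h(x))$, and $\xi^{(3)}=0$ otherwise.
\end{itemize}
Third moments vanish and all moments are bounded. With $a(s)=4^jp(s)$,
\[
  \Sigma^{1/2}=\diag(0,a,1),\qquad M^{1/2}=\diag\bigl(0,\,16^jp\sqrt{1-p^2},\,\sqrt{1+h}\bigr).
\]
Owing to the factor $2^{-j^2}$, the middle entries are smooth with bounded derivatives. So all the remaining hypotheses hold.

Take $\tau=\tau_j$, $t=n\tau=2^{-j}$ and $\psi=(u^{(3)}-1)^2$, and let $j\to\infty$. In both dynamics $u^{(1)}\equiv1$ and $s$ equals the time. The equations for $u^{(3)}$ are linear and give
\begin{equation}\label{eq:var}
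\begin{aligned}
  \E\psi(y_n)&=\tau^2\sum_{k<n}(1-\tau)^{2(n-1-k)}\bigl(1+\E h(x_k)\bigr),\\
  \E\psi(Y_t)&=\tau\int_0^te^{-(2+\tau)(t-r)}\bigl(1+\E h(X_r)\bigr)\,dr,
\end{aligned}
\end{equation}
where $X$ is the $x$ component of $Y$.

By Chebyshev's inequality, $\tau\sum_{k<n}(\xi_k^{(2)})^2\le\frac12$ outside an event of probability $O(\tau)$. When this bound holds, $u_k^{(2)}\le1$ and hence $x_k\in\ell_j\Z$ for $k\le n$. Also $x_k=O(\sqrt\tau)$ by \eqref{eq:burk}, while $\ell_{j-1}\ge\tau^{1/4}$, so $x_k>\ell_{j-1}$ has probability $O(\tau)$. Thus $h(x_k)\ne0$ has probability $O(\tau)$, and $\E h(x_k)=O(\tau)$ by the Cauchy--Schwarz inequality.

For the SDE, $u^{(2)}\le1$ on $[0,t]$ with probability tending to one. On that event $X_r$ coincides with the centred Gaussian variable $-\sqrt\tau\int_0^ra\,dW^{(2)}$. For $r\in[t/2,t]$ its standard deviation lies between $c\,2^{-(j+1)^2}\sqrt\tau$ and $C\sqrt\tau$, so it is much larger than $\ell_j$ and much smaller than $\ell_{j-1}$. The probability that $h(X_r)\ge\ell_j/4$ therefore tends to $\frac14$, uniformly in such $r$, and $\E h(X_r)\ge\ell_j/20$ for large $j$.

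The parts of \eqref{eq:var} not involving $h$ differ by $O(\tau^2)$. Hence
\[
  \E\psi(Y_t)-\E\psi(y_n)\ge c\,\tau t\ell_j-C\tau^2=(c\,2^j-C)\tau^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDE} C.-E. Br\'ehier, M. Dambrine and N. En-Nebbazi, \emph{Error analysis for stochastic gradient optimization schemes using modified equations}, arXiv:2411.05538, 2024.

\bibitem{Bur} D. L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. 1 (1973), 19--42.

\bibitem{CRT} L. Callisti, M. Romito and F. Triggiano, \emph{Effective continuous equations for adaptive SGD: a stochastic analysis view}, arXiv:2509.21614, 2025.

\bibitem{FGLLL} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu, \emph{Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation}, arXiv:1902.00635, 2019.

\bibitem{GLM} N. Gast, D. Latella and M. Massink, \emph{A refined mean field approximation of synchronous discrete-time population models}, arXiv:1807.08585, 2018.

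\bibitem{GTS} R. Grima, P. Thomas and A. V. Straube, \emph{How accurate are the non-linear chemical Fokker--Planck and chemical Langevin equations?}, arXiv:1106.4891, 2011.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KB} D. P. Kingma and J. Ba, \emph{Adam: a method for stochastic optimization}, ICLR, 2015.

\bibitem{LTE17} Q. Li, C. Tai and W. E, \emph{Stochastic modified equations and adaptive stochastic gradient algorithms}, ICML, 2017.

\bibitem{LTE19} Q. Li, C. Tai and W. E, \emph{Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations}, J. Mach. Learn. Res. 20 (2019).

\bibitem{MLPA} S. Malladi, K. Lyu, A. Panigrahi and S. Arora, \emph{On the SDEs and scaling rules for adaptive gradient algorithms}, NeurIPS, 2022.

\bibitem{Mil} G. N. Milstein, \emph{Weak approximation of solutions of systems of stochastic differential equations}, Theory Probab. Appl. 30 (1986), 750--766.

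\bibitem{Per} S. Perko, \emph{Modified equations for stochastic optimization}, dissertation, Friedrich-Schiller-Universit\"at Jena, arXiv:2511.20322, 2025.

\bibitem{Sha} T. Shardlow, \emph{Modified equations for stochastic differential equations}, BIT 46 (2006), 111--125.

\bibitem{TH} T. Tieleman and G. Hinton, \emph{Lecture 6.5: RMSprop}, Neural Networks for Machine Learning, Coursera, 2012.

\bibitem{Zyg} K. C. Zygalakis, \emph{On the existence and the applications of modified equations for stochastic differential equations}, SIAM J. Sci. Comput. 33 (2011), 102--130.

\end{thebibliography}

\end{document}
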